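\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\overline{\mathcal{Y}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cb}{\overline{C}}

\begin{document}
\title{A Short Proof of the Maximum Likelihood Upper Bound\\
on the Capacities of Discrete Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li's maximum likelihood (ML) upper bound applies to discrete information
stable channels that admit a concentration set and stochastic factors. Its
original proof uses the Karush--Kuhn--Tucker conditions, a truncation of the
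mutual information, Jensen's inequality and Dobrushin's capacity formula. We
prove the bound without these tools, by a familiar kind of count that adds up
one transition probability per output. For the operational capacity,
information stability can be dropped, and the concentration set need only have
probability bounded away from zero under each source. The same count bounds the
maximized mutual information, provided that one information stable source puts
probability tending to one on that set. We also recover Li's applications to
the binary erasure, symmetric and deletion channels.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nformation} stability, a notion due to
Dobrushin~\cite{dobrushin}, guarantees that the capacity of a channel is
\begin{equation}\label{eq:formula}
C=\liminf_{n\to\infty}C_n,\qquad C_n:=\frac1n\max_{X}I(X;Y),
\end{equation}
where $X$ is a random input of length $n$ and $Y$ is the resulting output; see
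also~\cite{verduhan}. When the channel has memory, as the binary deletion
channel (BDC) does, the maximum is hard to evaluate. Li~\cite[Theorem~1]{li}
bounded $C$ by a sum of maximal likelihoods, which involves no optimization over
input distributions. This ML upper bound is tight for the binary erasure channel
(BEC) and the binary symmetric channel (BSC).

The proof in~\cite{li} begins with the Karush--Kuhn--Tucker conditions for an
optimal input and introduces an auxiliary input distribution. It then truncates
the mutual information to a concentration set, reweights by stochastic factors,
applies Jensen's inequality, and concludes by~\eqref{eq:formula}. We know of no
other proof of the theorem in the literature.

In this note we replace those steps by the one-line inequality~\eqref{eq:key},
which holds for every map from outputs to inputs. Taking the map to be a decoder
proves the theorem from the definition of capacity, with no cited result and
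with fewer hypotheses. A second choice of map bounds $C_n$ itself, as Li's proof
does, without any reference to codes.

\subsection{Background}

The sum $\sum_y\max_xW(y|x)$ of a channel $W$ is well studied. Braun,
Chatzikokolakis and Palamidessi~\cite{braun} showed that it is the largest
factor by which seeing the output can raise the chance of guessing the input.
Its logarithm is Sibson's information of order infinity~\cite{sibson}, also
called maximal leakage, and is at least the mutual
information~\cite[Theorem~1 and Lemma~2]{issa}.

The closest argument to ours is that of Morozov and
Duman~\cite[Proposition~3 and Section~IV-B]{morozov}. They call a set $L$ of
outputs a \emph{layer} if it has the same probability $p_L$ under every input.
By counting correct decodings, they show that a code with $M$ messages and error
probability $\varepsilon<p_L$ satisfies
\begin{equation}\label{eq:md}
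M(p_L-\varepsilon)\le\sum_{y\in L}\max_xW(y|x).
\end{equation}
We count correct decodings in the same way and claim no novelty for that step.
Our contribution is to make the count on a set of input--output \emph{pairs},
with no layer assumption, and to observe that one condition on Li's stochastic
factors bounds it by exactly the ML expression. Pairs are needed for tightness
on the BSC (Remark~\ref{rem:bsc}). The threshold used below to bound $C_n$ is
also a standard device~\cite{feinstein,verduhan}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:ml} states the
ML upper bound, and Section~\ref{sec:proof} contains its entire proof.
Sections~\ref{sec:tight} and~\ref{sec:bdc} are applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notational Convention}

Logarithms are binary, and $h$ is the binary entropy function. A \emph{discrete
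channel} has a finite input alphabet $\cX$ and, for each block-length $n$, a
stochastic matrix $W(y|x)$ from $\cX^n$ to a finite or countable set $\cY$.
Outputs may have different lengths. A \emph{source} is an arbitrary sequence of
random inputs $X\in\cX^n$, one for each $n$. We write $P_Y$ for the law of the
output $Y$, and $\PP(\cA)$ for the probability that $(X,Y)\in\cA$. Dependence on
$n$ is usually suppressed.

\subsection{Codes and Capacity}

A \emph{code} with $M$ messages consists of codewords $x_1,\dots,x_M\in\cX^n$
and a decoder $g:\cY\to\{1,\dots,M\}$. It sends $X=x_J$, with $J$ uniform, and
has error probability $\varepsilon=\PP(g(Y)\ne J)$. The \emph{capacity} $C$ is
the supremum of $\liminf_n\frac1n\log M$ over sequences of codes with
$\varepsilon\to0$.

\subsection{Information Stability}

The \emph{information density} of a source is $i(x;y):=\log(W(y|x)/P_Y(y))$.

\begin{definition}
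A source is \emph{information stable} for the channel if $i(X;Y)/(nC_n)\to1$ in
probability. The channel is information stable if it has such a source.
\end{definition}

\section{Maximum Likelihood Upper Bound}\label{sec:ml}

The next two definitions come from~\cite[Definitions~2 and~3]{li}.

\begin{definition}
A set $\cA\subseteq\cX^n\times\cY$, given for each $n$, is a
\emph{concentration set} for a source if
\begin{align}
\PP(\cA)&\to1,\label{eq:c1}\\
\EE\left[\,\left|\frac{i(X;Y)}{nC_n}-1\right|\;\middle|\;(X,Y)\in\cA\right]
&\to0.\label{eq:c2}
\end{align}
\end{definition}

\begin{definition}\label{def:factors}
Let $\cA=\bigcup_{k\in\cK}\cA_k$, where $\cK$ is finite or countable,
$\cB_k\subseteq\cY$ and $\cA_k\subseteq\cX^n\times\cB_k$. Nonnegative functions
$f_k(y|x)$ are \emph{stochastic factors} if
\begin{align}
&\sum_{y\in\cB_k}f_k(y|x)=1\quad\text{for all $x$ and $k$},\label{eq:f1}\\
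&\sum_{k\in\cK}w_k\le1,\quad\text{where }
w_k:=\max_{(x,y)\in\cA_k}\frac{W(y|x)}{f_k(y|x)}.\label{eq:f2}
\end{align}
Here $0/0=0$ and $a/0=\infty$ for $a>0$, and a maximum over an infinite set
means a supremum.
\end{definition}

Li's theorem is inequality~\eqref{eq:main} below for an information stable
channel, with $\cA_k=\cX^n\times\cB_k$, under
\eqref{eq:c1}--\eqref{eq:f2}, where \eqref{eq:c1} and~\eqref{eq:c2} are required
of every source. It is therefore contained in part~(a) of the following
statement.

\begin{theorem}[Maximum Likelihood Upper Bound]\label{thm:main}
Consider a discrete channel. For each $n$, take sets
$\cA_k\subseteq\cX^n\times\cB_k$ with union $\cA$, and functions $f_k\ge0$
satisfying~\eqref{eq:f2}. Put
\begin{equation}\label{eq:cbar}
\Cb_n:=\frac1n\max_{k\in\cK}\log\sum_{y\in\cB_k}\max_{x\in\cX^n}f_k(y|x).
\end{equation}
\begin{enumerate}
\item[(a)] If $\liminf_n\PP(\cA)>0$ for every source, then
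\begin{equation}\label{eq:main}
C\le\liminf_{n\to\infty}\Cb_n.
\end{equation}
\item[(b)] If $\PP(\cA)\to1$ for one information stable source, then
$C_n\le\Cb_n+o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition~\eqref{eq:c2} cannot literally hold for every source, because a
deterministic source has $i(X;Y)=0$. We do not exploit this. Part~(a) omits the
condition altogether. One might instead require \eqref{eq:c1}
and~\eqref{eq:c2} of a single source, such as the optimal one used in Li's
proof. That source is information stable by Markov's inequality, so part~(b) and
formula~\eqref{eq:formula} give~\eqref{eq:main} under this reading too.
\end{remark}

\subsection{Intuition}

View $W$ as a matrix with one column per output. A decoder selects one entry in
each column, and the selected entries add up to $M$ times its probability of
success. On $\cA_k$, the matrix is at most $w_kf_k$. Since the weights $w_k$
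total at most one, the entries selected inside $\cA$ cannot add up to more than
the largest of the sums in~\eqref{eq:cbar}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Every pair $(x,y)\in\cA$ lies in some $\cA_k$, and then $y\in\cB_k$ and
$W(y|x)\le w_kf_k(y|x)$. Hence every map $\varphi:\cY\to\cX^n$ satisfies
\begin{equation}\label{eq:key}
\sum_{y:\,(\varphi(y),y)\in\cA}W(y|\varphi(y))
\;\le\;\sum_{k\in\cK}w_k\sum_{y\in\cB_k}\max_xf_k(y|x)
\;\le\;2^{n\Cb_n}.
\end{equation}

\emph{Part (a).} Given a code, take $\varphi(y)=x_{g(y)}$. The left side
of~\eqref{eq:key} is then $M$ times the probability that $g(Y)=J$ and
$(X,Y)\in\cA$. Therefore
\[
M\bigl(\PP(\cA)-\varepsilon\bigr)\le2^{n\Cb_n}.
\]
Along any sequence of codes with $\varepsilon\to0$, the inputs $x_J$ form a
source, so $\PP(\cA)-\varepsilon$ eventually exceeds a positive constant. Thus
$\frac1n\log M\le\Cb_n+O(1/n)$. This proves~\eqref{eq:main}, and with it Li's
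theorem.\hfill$\square$

\medskip
\emph{Part (b).} Fix $\gamma\in(0,1)$ and put $t=(1-\gamma)nC_n$. Let $\cD$ be
the set of outputs $y$ for which some $x$ satisfies $(x,y)\in\cA$ and
$W(y|x)\ge2^tP_Y(y)$. By hypothesis, the pair $(X,Y)$ has both properties with
probability tending to one, so $P_Y(\cD)\to1$. Let $\varphi(y)$ be such an $x$
for $y\in\cD$, and arbitrary elsewhere. Then~\eqref{eq:key} gives
\[
2^tP_Y(\cD)\le2^{n\Cb_n}.
\]
Hence $(1-\gamma)C_n\le\Cb_n+1/n$ for large $n$. Since $C_n\le\log|\cX|$ and
$\gamma$ is arbitrary, the claim follows.\hfill$\square$

\subsection{Tightness for the BEC and BSC}\label{sec:tight}

We use Li's factors with a narrower range of $k$. Let $p\in(0,1)$ be the erasure
or flip probability, and let $\cK=\{0\le k\le n:|k-np|\le n^{2/3}\}$. Let
$\cA_k$ consist of the pairs in which $y$ arises from $x$ by exactly $k$
erasures or flips, and let $\cB_k$ be the set of outputs in these pairs. Put
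$f_k=1/\binom nk$ on $\cA_k$ and $f_k=0$ elsewhere.

\begin{theorem}[{cf.~\cite[Theorem~2]{li}}]
These choices satisfy the hypotheses of Theorem~\ref{thm:main}(a), and $\Cb_n$
tends to the capacity, namely $1-p$ for the BEC and $1-h(p)$ for the BSC.
\end{theorem}

\begin{proof}
The weights $w_k=\binom nkp^k(1-p)^{n-k}$ are binomial probabilities,
so~\eqref{eq:f2} holds. For every source, $\PP(\cA)=\sum_{k\in\cK}w_k\to1$ by
Chebyshev's inequality. The sum in~\eqref{eq:cbar} equals $|\cB_k|/\binom nk$,
which is $2^{n-k}$ for the BEC and $2^n/\binom nk$ for the BSC. The limits follow
because $k/n\to p$ uniformly on $\cK$ and
\begin{equation}\label{eq:binom}
\frac{2^{nh(k/n)}}{n+1}\le\binom nk\le2^{nh(k/n)}.
\end{equation}
For~\eqref{eq:binom} and the values of the two capacities, see~\cite{cover}.
\end{proof}

\begin{remark}\label{rem:bsc}
The sets $\cA_k$ for the BSC are not products, either here or in~\cite{li}. This
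is why Definition~\ref{def:factors} asks only for an inclusion. Layers would not
suffice: for $p<1/2$, a layer has $p_L=|L|2^{-n}$ by averaging over inputs, and
the right side of~\eqref{eq:md} is $|L|(1-p)^n$. The resulting bound on the rate
is at least $1+\log(1-p)>1-h(p)$.
\end{remark}

\section{Binary Deletion Channel}\label{sec:bdc}

The BDC removes each input bit independently with probability $d\in(0,1)$. Write
$C(d)$ for its capacity, and $\#(x,y)$ for the number of ways in which $y$
occurs as a subsequence of $x$.

\subsection{Previous Work}

Fertonani and Duman~\cite{fertonani} obtained numerical upper bounds on $C(d)$,
and Cheraghchi~\cite{cheraghchi} obtained analytic ones. More recent bounds
appear in~\cite{pinto,papailiopoulos}. We make no numerical improvement. Our aim
is to derive Li's bound~\cite[Theorem~3]{li}, whose sum of maxima also appears
in~\cite{morozov}. The derivation in~\cite{li} has to pass from a window of
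output lengths to a single length. Theorem~\ref{thm:main}(a) allows a set of
probability about $1/2$, so we can use a one-sided window whose endpoint attains
the maximum.

\subsection{Capacity Upper Bound via Theorem~\ref{thm:main}}

\begin{theorem}[{\cite[Theorem~3]{li}}]
For $d\in(0,1)$ and $m=\lceil n(1-d)\rceil$,
\[
C(d)\le\liminf_{n\to\infty}\frac1n\log\Bigg(\sum_{y\in\{0,1\}^m}
\max_{x\in\{0,1\}^n}\#(x,y)\Bigg)-h(d).
\]
\end{theorem}

\begin{proof}
For $0\le k\le m$, take $\cB_k=\{0,1\}^k$, $\cA_k=\{0,1\}^n\times\cB_k$ and
$f_k(y|x)=\#(x,y)/\binom nk$ on $\cA_k$. Then
$w_k=\binom nk(1-d)^kd^{n-k}$, so~\eqref{eq:f2} holds. For every source,
$\PP(\cA)=\sum_{k\le m}w_k\to1/2$ by the central limit theorem.

The maximum in~\eqref{eq:cbar} is attained at $k=m$. This is an instance of data
processing for maximal leakage~\cite{issa}, and we check it directly. A uniform
set of $k$ positions can be drawn by choosing $m$ positions uniformly and then
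$k$ of those. Hence $f_k(y|x)=\sum_{z\in\cB_m}T(y|z)f_m(z|x)$, where
$T(y|z)=\#(z,y)/\binom mk$ sums to one over $y\in\cB_k$. It follows that
\[
\sum_{y\in\cB_k}\max_xf_k(y|x)
\le\sum_{z\in\cB_m}\sum_{y\in\cB_k}T(y|z)\max_xf_m(z|x)
=\sum_{z\in\cB_m}\max_xf_m(z|x).
\]
Now apply Theorem~\ref{thm:main}(a), noting that
$\frac1n\log\binom nm\to h(d)$ by~\eqref{eq:binom}.
\end{proof}

\section{Conclusion}

The ML upper bound follows by summing the inequality $W\le w_kf_k$ over the
entries that a decoder selects. Of Li's hypotheses, this uses only the weight
condition~\eqref{eq:f2} and a weakened form of~\eqref{eq:c1}. Evaluating the
bound for the BDC is a separate combinatorial problem, and we have not addressed
the conditional approximations proposed for it in~\cite{li}.

\end{document}
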